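# The Prediction Error of Quantum Machine Learning Models Trained on Finitely Many Copies of Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-specified quantum machine learning (QML) model with $T$ trainable gates reaches prediction error $\tilde O(T/N)$ from $N$ examples, provided that its outputs on the training inputs can be evaluated exactly. For unknown quantum states this is impossible. We determine the minimax prediction error when each training state is supplied in $k$ copies. At noise level $\sigma$, and for $k\ge2$, it equals
$$\frac TN+\sigma\sqrt{\frac{T}{kN}}+\frac1k\sqrt{\frac TN}$$
up to one logarithmic factor, with no dependence on the number of qubits. For $k=1$ it does not tend to zero. For models consisting of $M$ observables, the formula holds with $T=\log M$ up to universal constants. The upper bound uses an explicit collective measurement and also covers misspecified models. We further show that distributing the copies unevenly removes the third term but not the second, and we characterize the optimal error of selecting among $M$ observables under every continuous loss.

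## I. Introduction

Quantum machine learning trains parameterized quantum circuits to make predictions from examples [2]. Its most natural inputs are quantum states, as when a quantum convolutional neural network learns to recognize the phase of a ground state [3]. Such data carry two costs: each example must be labelled, and each copy of its state must be prepared. To plan an experiment, one needs to know how the accuracy depends on both.

The dependence on labels has received most of the attention. Caro et al. [4] bounded the generalization error of a model with $T$ trainable gates by $\tilde O(\sqrt{T/N})$. Chen, Jiao, Li, Lu and Yang [1] then studied the *prediction error*, the excess loss over the best circuit in the model. They obtained the fast rate $\tilde O(T/N)$ for the minimizer of the empirical squared loss, together with a lower bound of the same order.

That minimizer is defined through the exact output of every circuit on every training input. As noted in [1], a device returns these outputs with measurement errors, which the square then propagates. Unknown states raise a second obstacle. Different circuits measure noncommuting observables, so a copy spent on one circuit is generally lost to the others. In this work we ask whether the fast rate survives, and how many copies it costs.

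Previous works give partial answers (see [5] for a survey). Threshold search [6] permits risk minimization on quantum data [7]. The sharpest published result of this kind known to us is due to Chen, O'Donnell, Pelecanos and Wright [8, Theorem A.2], who select the best of $M$ observables from $n$ copies with expected regret $\sqrt{\log M/(2n)}$. For bounded labels, applying it to a two-copy loss observable gives prediction error $\tilde O(\sqrt{T/N})$, which does not improve with $k$. Dimension-free shadow tomography [9, 10], applied to each example, estimates all outputs to accuracy $\tilde O(T/\sqrt k)$, which does not improve with $N$.

Finite-shot effects have also been analyzed for a fixed measurement followed by least squares [11], and through upper bounds for dividing a measurement budget [12]. Single copies are known to be insufficient for some classification problems [13]. A classical analogue is regression with noisy inputs, where a second noisy copy permits learning at the rate $N^{-1/2}$ [14].

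We prove matching upper and lower bounds in all four parameters $T$, $N$, $k$ and $\sigma$. Up to logarithms, *the fast rate $T/N$ is attainable exactly when $k\gtrsim\sigma^2N/T+\sqrt{N/T}$*. The lower bounds use only commuting observables, so noncommutativity costs nothing in the worst-case rate.

To establish the upper bound, we combine an operator version of exponential weights with a sequence of comparisons between nearby predictors. The lower bound comes from three families of learning problems, one for each term.

## II. Results

*Problem formulation.* A QML model is a family of functions
$$f_\theta(\rho)=\operatorname{Tr}[O_\theta\rho],\qquad O_\theta=U_\theta^\dagger OU_\theta,\qquad \|O\|\le1 .$$
The circuit $U_\theta$ contains $T$ trainable gates, each acting on at most two qubits, and any number of fixed gates. We also consider *finite models*, given by arbitrary observables $O_1,\dots,O_M$ of norm at most one.

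Examples $(\rho,y)$ are drawn from an unknown distribution $\mathcal P$ satisfying $\mathbb E[y^2\mid\rho]\le2$. The average loss and the prediction error of a function $f$ are
$$R(f)=\mathbb E\,(f(\rho)-y)^2,\qquad \mathcal E_P(f)=R(f)-R^*,\qquad R^*=\inf_\theta R(f_\theta).$$
We say that $\mathcal P$ has *noise level* $\sigma\in[0,1]$ if $R^*\le\sigma^2$. It is *well specified* if $\mathbb E[y\mid\rho]=f_{\theta^*}(\rho)$ for some $\theta^*$. The Gaussian denoise problems of [1], in which $y=f_{\theta^*}(\rho)+\sigma\xi$ with $\xi$ an independent standard normal variable, have both properties.

A *$k$-copy strategy* knows the model and $\sigma$. For $N\ge2$ independent examples, it receives the labels and the state $\rho_1^{\otimes k}\otimes\dots\otimes\rho_N^{\otimes k}$. It performs any measurement and outputs a classical description of a function $\hat f$.

The strategy is *proper* if $\hat f$ belongs to the model. A *mixture* is a convex combination of functions in the model. It is run by choosing one circuit at random for each shot, so it needs no additional gates or qubits.

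*Main results.* Define
$$\mathcal R(D)=\frac DN+\sigma\sqrt{\frac D{kN}}+\frac1k\sqrt{\frac DN}.$$
Throughout, $c$ and $C$ denote positive universal constants, and logarithms are natural.

**Theorem 1.** *Let $k\ge2$. Put $D=T\log(2NT)$ for a model with $T$ trainable gates, and $D=\log M$ for a finite model with $M\ge2$ observables. There is a $k$-copy strategy that outputs a mixture of $O(\log N)$ members of the model and satisfies*
$$\mathbb E\,\mathcal E_P(\hat f)\le C\,\mathcal R(D)$$
*for every $\mathcal P$ of noise level $\sigma$. A proper strategy achieves the same bound for all well-specified $\mathcal P$ of noise level $\sigma$.*

Our next result shows that each term is necessary, even if $\hat f$ may be an arbitrary function of $\rho$.

**Theorem 2.** *For every $T$ there is a model with $T$ trainable gates with the following property. For all $N\ge T$, $k\ge1$ and $\sigma\in[0,1]$, every $k$-copy strategy has*
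$$\mathbb E\,\mathcal E_P(\hat f)\ge c\,\mathcal R(T)$$
*on some Gaussian denoise problem with variance $\sigma^2$. For $k=1$, the lower bound $1/32$ holds for every $N$. The targets can be taken from a set of $3^T$ commuting observables, and the inputs can be taken pure.*

For finite models with $3\le M\le e^N$, the two theorems therefore match up to a constant factor. For circuits, and up to logarithms, error $\varepsilon$ is attainable exactly when
$$k\ge2,\qquad N\gtrsim\frac T\varepsilon,\qquad kN\gtrsim\frac{\sigma^2T}{\varepsilon^2},\qquad k^2N\gtrsim\frac T{\varepsilon^2}.\tag{1}$$

The loss of the fast rate at fixed $k$ does not depend on the architecture.

**Corollary 1.** *For every model $\{U_\theta^\dagger OU_\theta\}$ containing two distinct observables, there is $\kappa>0$ such that the following holds. If $\sigma>0$ and $kN$ is sufficiently large, every $k$-copy strategy has expected prediction error at least $\kappa\sigma/(20\sqrt{kN})$ on some Gaussian denoise problem with variance $\sigma^2$.*

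The mixtures in Theorem 1 are also necessary.

**Proposition 1.** *For the model of Theorem 2 and $N\ge T$, every proper strategy has $\mathbb E\,\mathcal E_P(\hat f)\ge\frac1{30}\sqrt{T/N}$ for some $\mathcal P$ with $|y|\le1$. This holds even if the strategy is given exact descriptions of the training states.*

This is an instance of a classical phenomenon for nonconvex classes [15]. It shows that the upper bound of [1] needs an assumption such as well-specification to hold uniformly over $\mathcal P$. The step of that proof which can otherwise fail is the bound on $\mathbb E(f_\theta-f_{\theta^*})^2$ by a constant multiple of $\mathcal E_P(f_\theta)$.

We next let the strategy decide how to spend its copies. A *flexible strategy with budget $kN$* sees the labels and requests copies of the $N$ states adaptively. The expected total number of copies must be at most $kN$.

**Theorem 3.** *Let $k\ge1$ and let $D$ be as in Theorem 1. There is a flexible strategy with budget $kN$ such that, for every $\mathcal P$ of noise level $\sigma$,*
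$$\mathbb E\,\mathcal E_P(\hat f)\le C\log^3N\left(\frac DN+\sigma\sqrt{\frac D{kN}}\right).$$
*For the model of Theorem 2 and $N\ge T$, every such strategy has expected prediction error at least $c\,(T/N+\sigma\sqrt{T/(kN)})$ on some well-specified $\mathcal P$ of noise level $\sigma$.*

For noiseless labels, (1) shows that equal allocation needs $\Omega(T/\varepsilon^{3/2})$ copies in total. Uneven allocation needs only $\tilde O(T/\varepsilon)$.

Finally, consider any loss $\ell(u,y)$ that is continuous in the prediction $u\in[-1,1]$, with $y$ in a finite set. Let $B_u$ be the law of $k$ independent signs of mean $u$, and write $B_u[\phi]$ for the mean of a function $\phi:\{\pm1\}^k\to\mathbb R$. Define
$$\Delta_k(t)=\max_y\ \inf_{\phi,\ b\in\mathbb R}\Big\{\max_u\big|B_u[\phi]-\ell(u,y)-b\big|+t\max_uB_u[\phi^2]^{1/2}\Big\}.$$

**Theorem 4.** *Let $k\ge1$, $M\ge2$ and $t=\sqrt{\log M/N}$, and measure prediction error with the loss $\ell$. Every model with $M$ observables admits a proper $k$-copy strategy with expected error at most $4\Delta_k(t)$ for all $\mathcal P$. For some model with at most $M$ observables, every proper $k$-copy strategy has expected error at least $\Delta_k(t)/16$ for some $\mathcal P$.*

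The functions $u\mapsto B_u[\phi]$ are exactly the polynomials of degree at most $k$. As $N\to\infty$, $\Delta_k(t)$ therefore tends to the error of the best uniform approximation of the loss by such polynomials. Proper learning from $k$ copies is consistent for all finite models if and only if each $\ell(\cdot,y)$ is a polynomial of degree at most $k$. The logistic loss, for example, has a positive error floor for every $k$.

## III. Discussion

On quantum data, the rate $T/N$ describes the cost in labels. The cost in copies follows a different law: with noisy labels it grows as $\sigma^2T/\varepsilon^2$, however the copies are distributed and measured. Both costs are nearly linear in $T$, although the model contains exponentially many incompatible measurements.

These results are statistical and worst-case. A particular input distribution may allow faster learning, and logarithmic gaps remain for circuits and in Theorem 3. Our measurement acts jointly on many examples, and we do not claim an efficient circuit for it. For related tasks, measurements on single copies are exponentially weaker than collective ones [16]. The prediction error under a bound on quantum memory or computation remains to be determined.

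## Methods

The upper bounds rest on the following second-moment version of the selection theorem of [8].

**Proposition 2.** *Let $(z_1,\omega_1),\dots,(z_n,\omega_n)$ be i.i.d., where $z_t$ is observed classical data and $\omega_t$ is an unknown state on a finite-dimensional space determined by $z_t$. Let $L_1(z),\dots,L_M(z)$ be Hermitian operators, and put*
$$m_j=\mathbb E\operatorname{Tr}[\omega L_j(z)],\qquad s_j=\mathbb E\operatorname{Tr}[\omega L_j(z)^2]<\infty .$$
*For every $\lambda>0$ there is an explicit measurement on $\omega_1\otimes\dots\otimes\omega_n$, depending only on $\lambda$ and the operators $L_j(z_t)$, whose outcome $J$ satisfies*
$$\mathbb E\Big[m_J-\frac\lambda2s_J\Big]\le\min_j\Big(m_j+\frac\lambda2s_j\Big)+\frac{\log M}{\lambda n}.\tag{2}$$

The measurement has the form of the integral pretty good measurement [17], which [9, 10] apply to ensembles of candidate states. We apply it to operator weights built from the losses. The analysis adapts the classical potential argument of [18], with Catoni's weight function [19]. The proof is in Appendix B.

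*Proof sketch of Theorem 1.* Two or more copies give an observable whose mean is the squared loss, as in [14, 21]. We apply Proposition 2 to the loss of the midpoint between a candidate and the current predictor, minus the loss of the current predictor. As in Audibert's star algorithm [20], the curvature of the square compensates for the variance due to sampling the examples. The remaining variance is shot noise, of order $\sigma^2/k+1/k^2$. Each round contracts the error by a constant factor, and geometrically growing batches give the result. See Appendix C, which also proves Theorem 4.

*Proof sketch of Theorem 2.* We hide $T$ independent signs in three ways: in rare inputs, in a weak correlation between state and label, and in a small fluctuation of the state at a fixed label. These give the three terms. See Appendix D.

*Proof sketch of Theorem 3.* The term $1/k^2$ in the variance comes from residuals too small to be resolved with $k$ copies. We discard these residuals, and correct the resulting bias on a few examples that receive many more copies. The correction is a randomized telescoping sum in the manner of [22]. See Appendix E.

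## References

[1] Q. Chen, Y. Jiao, Y. Li, X. Lu and J. Z. Yang, Near-optimal prediction error estimation for quantum machine learning models, arXiv:2510.18208.

[2] J. Biamonte et al., Quantum machine learning, Nature 549, 195 (2017).

[3] I. Cong, S. Choi and M. D. Lukin, Quantum convolutional neural networks, Nat. Phys. 15, 1273 (2019).

[4] M. C. Caro et al., Generalization in quantum machine learning from few training data, Nat. Commun. 13, 4919 (2022).

[5] L. Banchi, J. L. Pereira, S. T. Jose and O. Simeone, Statistical complexity of quantum learning, arXiv:2309.11617.

[6] C. Bădescu and R. O'Donnell, Improved quantum data analysis, STOC (2021).

[7] M. Fanizza, Y. Quek and M. Rosati, Learning quantum processes without input control, arXiv:2211.05005.

[8] S. Chen, R. O'Donnell, A. Pelecanos and J. Wright, Online shadow tomography matching the classical bounds, arXiv:2607.29686.

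[9] F. G. Jeronimo, Q. Huang and L. Liu, Dimension-free polylogarithmic quantum shadow tomography, arXiv:2608.06345.

[10] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, Pretty good shadow tomography, arXiv:2610.06781.

[11] G. Lo Monaco et al., Who can sample forever? Shot noise effects in quantum linear regression, arXiv:2610.12015.

[12] F. O. Catak, Measurement-budget allocation in quantum learning with finite-shot generalization guarantees, arXiv:2608.24891.

[13] J. Pérez-Guijarro, Analysis of the sample complexity for PAC-learning functions defined over quantum states, arXiv:2607.07572.

[14] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir, Online learning of noisy data, IEEE Trans. Inf. Theory 57, 7907 (2011).

[15] W. S. Lee, P. L. Bartlett and R. C. Williamson, The importance of convexity in learning with squared loss, IEEE Trans. Inf. Theory 44, 1974 (1998).

[16] S. Chen, J. Cotler, H.-Y. Huang and J. Li, Exponential separations between learning with and without quantum memory, FOCS (2021).

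[17] S. Beigi and M. Tomamichel, Lower bounds on error exponents via a new quantum decoder, arXiv:2310.09014.

[18] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, Improved second-order bounds for prediction with expert advice, Mach. Learn. 66, 321 (2007).

[19] O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, Ann. Inst. H. Poincaré Probab. Stat. 48, 1148 (2012).

[20] J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, NIPS (2007).

[21] C. Moussa et al., Resource frugal optimizer for quantum machine learning, arXiv:2211.04965.

[22] C.-H. Rhee and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res. 63, 1026 (2015).

[23] Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, arXiv:1902.05616.

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).

[25] M. Sion, On general minimax theorems, Pacific J. Math. 8, 171 (1958).

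## Appendix A: Preliminaries

For a function of the input we write $\|f\|^2=\mathbb E f(\rho)^2$. For a matrix, $\|\cdot\|$ is the operator norm.

### 1. The operator logarithm

For $W>0$, define
$$\mathcal D_W(X)=\int_0^\infty(W+u)^{-1}X(W+u)^{-1}\,du .$$
This linear map preserves positivity. It satisfies $\mathcal D_W(W)=I$ and $\mathcal D_{W\otimes I}(X\otimes A)=\mathcal D_W(X)\otimes A$.

**Lemma 1.** *If $W,Y>0$, then $\log Y\le\log W+\mathcal D_W(Y-W)$. If moreover $Y\ge W$, then $\log Y\ge\log W$.*

*Proof.* Put $F=W+u$, $G=Y+u$ and $E=Y-W$. Then $\log Y-\log W=\int_0^\infty(F^{-1}-G^{-1})\,du$, and
$$F^{-1}-G^{-1}=F^{-1}EF^{-1}-F^{-1}EG^{-1}EF^{-1}\le F^{-1}EF^{-1}.$$
Integration gives the first claim. The second holds because $G\ge F$ implies $F^{-1}\ge G^{-1}$. ∎

### 2. Covering

The following estimate is standard; compare [1, 4].

**Lemma 2.** *A model with $T$ trainable gates contains a set of at most $(1+4T/\eta)^{32T}$ observables that is $\eta$-dense in the model in operator norm.*

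*Proof.* The tuples of trainable gates lie in the unit ball of a real space of dimension $32T$, with norm $\max_i\|U_i\|$. By comparing volumes, a maximal $\eta/(2T)$-separated set of tuples has at most the stated size. Changing each gate by at most $\eta/(2T)$ changes $U_\theta$ by at most $\eta/2$, and hence $O_\theta$ by at most $\eta$. ∎

### 3. Information-theoretic inequalities

We use $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ [24]. For two random signs with means $p$ and $p'$, the $\chi^2$ divergence is $(p-p')^2/(1-p'^2)$. For $v\in\{\pm1\}^T$, let $v^a$ denote $v$ with coordinate $a$ reversed.

**Lemma 3 (Assouad's lemma).** *Consider learning problems indexed by $v\in\{\pm1\}^T$, and let $Q_v$ be the law of the strategy's observations. Suppose that the prediction error of any permitted output $f$ is $T^{-1}\sum_a\epsilon_a(f,v_a)$, where*
$$\epsilon_a\ge0,\qquad \epsilon_a(f,1)+\epsilon_a(f,-1)\ge\gamma .$$
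*If $T^{-1}\sum_a\mathrm{TV}(Q_v,Q_{v^a})\le\eta$ for all $v$, then the expected error is at least $\gamma(1-\eta)/2$ for some $v$. In particular, it is at least $\gamma/4$ if $\sum_a\mathrm{KL}(Q_v\|Q_{v^a})\le T/2$ for all $v$.*

*Proof.* Integrating against the minimum of the two laws gives
$$\mathbb E_v\,\epsilon_a(\hat f,v_a)+\mathbb E_{v^a}\,\epsilon_a(\hat f,-v_a)\ge\gamma\,\big(1-\mathrm{TV}(Q_v,Q_{v^a})\big).$$
Average over $v$ and $a$. For the last claim, Pinsker's and Jensen's inequalities allow $\eta=1/2$. ∎

## Appendix B: Selection among noncommuting observables

We prove Proposition 2. Define
$$A_j(z)=I-\lambda L_j(z)+\tfrac12\lambda^2L_j(z)^2\ \ge\ \tfrac12I,$$
$$W_{t,j}=\frac1M\,A_j(z_1)\otimes\dots\otimes A_j(z_t),\qquad W_t=\sum_jW_{t,j},$$
with $W_{0,j}=1/M$. The operators
$$P_{t,j}=\mathcal D_{W_t}(W_{t,j}),\qquad j=1,\dots,M,$$
are positive and sum to the identity. They therefore form a measurement on the first $t$ systems, whose outcome we call $J_t$. The strategy chooses $t$ uniformly from $\{0,\dots,n-1\}$, performs this one measurement, and returns $J=J_t$.

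Consider the potential
$$\Phi_t=\mathbb E\operatorname{Tr}[(\omega_1\otimes\dots\otimes\omega_t)\log W_t],\qquad\Phi_0=0 .$$
It is bounded below because $W_t\ge2^{-t}I$. We have
$$W_{t+1}-W_t\otimes I=\sum_jW_{t,j}\otimes(A_j(z_{t+1})-I),$$
so Lemma 1 gives
$$\log W_{t+1}\le\log W_t\otimes I+\sum_jP_{t,j}\otimes(A_j(z_{t+1})-I).$$
Take expectations. Since $(z_{t+1},\omega_{t+1})$ is independent of the earlier pairs,
$$\Phi_{t+1}\le\Phi_t-\lambda\sum_j\Pr(J_t=j)\Big(m_j-\frac\lambda2s_j\Big).$$
Summing over $t$ yields
$$\Phi_n\le-\lambda n\,\mathbb E\Big[m_J-\frac\lambda2s_J\Big].\tag{B1}$$

For real $x$ we have $(1-x+x^2/2)(1+x+x^2/2)=1+x^4/4\ge1$. Hence
$$\log(1-x+x^2/2)\ge-\log(1+x+x^2/2)\ge-x-x^2/2 .$$
Fix $j$. Since $W_n\ge W_{n,j}$, Lemma 1 and this scalar inequality give
$$\Phi_n\ge-\log M+n\,\mathbb E\operatorname{Tr}[\omega\log A_j(z)]\ge-\log M-\lambda n\Big(m_j+\frac\lambda2s_j\Big).\tag{B2}$$
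Comparing (B1) with (B2) proves (2). ∎

## Appendix C: Proof of Theorem 1

### 1. Loss observables

A *loss estimator of type $(\alpha,\beta)$* consists of an independent random index $\iota$ taking finitely many values, sample sizes $b_\iota$, and a real function $X(\iota,y;x_1,\dots,x_{b_\iota})$. We require that, whenever the $x_i\in[-1,1]$ are i.i.d. and $r=\mathbb Ex_1-y$,
$$\mathbb EX=r^2,\qquad\operatorname{Var}X\le\alpha r^2+\beta .$$

For a fixed sample size $k\ge2$, take
$$X=\frac1{k(k-1)}\sum_{i\ne l}(x_i-y)(x_l-y).\tag{C1}$$
With $\zeta_i=x_i-\mathbb Ex_i$, this equals
$$r^2+\frac{2r}k\sum_i\zeta_i+\frac1{k(k-1)}\sum_{i\ne l}\zeta_i\zeta_l .$$
The two sums are centered and uncorrelated, and $\mathbb E\zeta_i^2\le1$. Thus $\operatorname{Var}X\le4r^2/k+2/(k(k-1))$, and (C1) has type $(4/k,\,4/k^2)$.

Let $h(\rho)=\operatorname{Tr}[H\rho]$ with $\|H\|\le1$. The operators $H^{(i)}$, which apply $H$ to copy $i$, commute. We may therefore define
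$$X_h=X(\iota,y;H^{(1)},\dots,H^{(b_\iota)}).$$
Measuring $X_h$ on $\rho^{\otimes b_\iota}$ evaluates the estimator on i.i.d. outcomes of mean $h(\rho)$. We apply Proposition 2 with $z=(y,\iota)$ and $\omega=\rho^{\otimes b_\iota}$.

**Lemma 4.** *Let $h$ and $g$ come from observables of norm at most one. Then $L=X_h-X_g$ has mean $R(h)-R(g)$ and second moment at most*
$$24\|h-g\|^2+2\alpha\,(R(h)+R(g))+4\beta .$$

*Proof.* Condition on $(\rho,y)$, and put $r_h=h(\rho)-y$ and $Y_h=X_h-r_h^2$. Averaged over $\iota$, the observable $Y_h$ has mean zero and second moment at most $\alpha r_h^2+\beta$. The same holds for $g$.

We have $L=(r_h^2-r_g^2)+(Y_h-Y_g)$. The inequality $(Y_h-Y_g)^2\le2Y_h^2+2Y_g^2$ holds for all Hermitian operators. The conditional second moment of $L$ is thus at most
$$(r_h^2-r_g^2)^2+2\alpha(r_h^2+r_g^2)+4\beta .$$
Finally, $r_h^2-r_g^2=(h-g)(h+g-2y)$, and $\mathbb E[(h+g-2y)^2\mid\rho]\le8+8\,\mathbb E[y^2\mid\rho]\le24$. ∎

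### 2. Finite models

**Proposition 3.** *Let $f_1,\dots,f_M$ be a finite model with $M\ge2$ and $R_0=\min_jR(f_j)\le\sigma^2$. Given a loss estimator of type $(\alpha,\beta)$, put $D=\log M$, $V=\alpha\sigma^2+\beta$ and*
$$\Gamma(n)=\frac{(1+\alpha)D}n+\sqrt{\frac{VD}n}.$$
*The following can be achieved from $N$ examples, using $b_\iota$ copies of each, with independent indices $\iota$.*

*(a) A mixture $\hat f$ of $O(\log(2N))$ members with $\mathbb ER(\hat f)-R_0\le C\,\Gamma(N)$.*

*(b) A member $\hat f$ with $\mathbb E\|\hat f-f^\circ\|^2\le2\min_j\|f_j-f^\circ\|^2+C\,\Gamma(N)$, where $f^\circ=\mathbb E[y\mid\rho]$.*

*Proof.* Both strategies start from $g=f_1$ and update $g$ in rounds. A round applies Proposition 2 to $n$ fresh examples with
$$\lambda=\min\Big\{\frac1{200(1+\alpha)},\ \sqrt{\frac D{nV}}\Big\}.$$
This choice gives
$$\lambda V+\frac D{\lambda n}\le200\,\Gamma(n).\tag{C2}$$
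In analyzing one round we condition on the current $g$.

*One round for (a).* Write $e=R(g)-R_0$, $d_j=\|f_j-g\|^2$ and $h_j=(g+f_j)/2$. Select $J$ using $L_j=X_{h_j}-X_g$, and set
$$g'=\tfrac34g+\tfrac14f_J .$$
The identity
$$R((1-p)g+pf_j)=(1-p)R(g)+pR(f_j)-p(1-p)d_j,$$
used at $p=1/2$ and $p=1/4$, gives
$$m_j=\tfrac12\big(R(f_j)-R(g)\big)-\tfrac14d_j,\qquad R(g')-R(g)=\tfrac12\big(m_J-\tfrac18d_J\big).\tag{C3}$$
Since $R(h_j)\le2R(g)+d_j/2$, Lemma 4 gives $s_j\le(6+\alpha)d_j+6\alpha R(g)+4\beta$. Therefore
$$\tfrac\lambda2s_j\le\tfrac18d_j+\lambda\,(3\alpha R(g)+2\beta).$$
For an index $j$ with $R(f_j)=R_0$, equation (C3) gives $m_j+d_j/8\le-e/2$. Inequality (2) then yields
$$\mathbb E\big[m_J-\tfrac18d_J\big]\le-\tfrac12e+\lambda\,(6\alpha R(g)+4\beta)+\frac D{\lambda n}.$$
Let $e'=R(g')-R_0$. Using (C3), $R(g)\le\sigma^2+e$ and (C2), we obtain
$$\mathbb Ee'\le\big(\tfrac34+3\alpha\lambda\big)e+C\,\Gamma(n).$$
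The coefficient of $e$ is deterministic and lies in $[0,4/5]$. Averaging over $g$ gives
$$(\mathbb Ee')_+\le\tfrac45(\mathbb Ee)_++C\,\Gamma(n).\tag{C4}$$

*One round for (b).* Now write $e=\|g-f^\circ\|^2$, $e_j=\|f_j-f^\circ\|^2$ and $e_*=\min_je_j$. Select $J$ using $L_j=X_{f_j}-X_g$, and set $g'=f_J$.

For every $f$ we have $R(f)=R(f^\circ)+\|f-f^\circ\|^2$, so $R(f^\circ)\le\sigma^2$ and $m_j=e_j-e$. Lemma 4 gives $s_j\le(48+2\alpha)(e_j+e)+4V$, and hence
$$\tfrac\lambda2s_j\le\tfrac18(e_j+e)+2\lambda V .$$
Inequality (2) becomes
$$\tfrac78\,\mathbb Ee_J\le\tfrac14e+\tfrac98e_*+4\lambda V+\frac D{\lambda n}.$$
Thus $\mathbb Ee_J-2e_*\le\frac27(e-2e_*)+C\,\Gamma(n)$, and (C4) holds for the quantity $e-2e_*$.

*Combining the rounds.* Let $q\ge0$ be the least integer with $0.9^qN/10<1$. Use batches of size $n_i=\lfloor0.9^iN/10\rfloor$ in the order $i=q-1,\dots,0$. Their total size is at most $N$, and $\Gamma(n_i)\le20\cdot0.9^{-i}\,\Gamma(N)$.

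The initial error is at most $R(f_1)\le6$. Iterating (C4) bounds the final error by
$$6\cdot0.8^q+C\sum_{i\ge0}0.8^i\,0.9^{-i}\,\Gamma(N)\le\frac{60}N+C\,\Gamma(N).$$
Since $D\ge\log2$, this proves both parts. ∎

### 3. Completion of the proof

With the estimator (C1) we have $\Gamma(N)\le C\,\mathcal R(D)$. Proposition 3 therefore proves Theorem 1 for finite models.

For circuits, apply Proposition 3 to the set in Lemma 2 with $\eta=1/N$, repeating an element if necessary so that $M\ge2$. Then $\log M\le CT\log(2NT)$ and $\sqrt{R_0}\le\sqrt{R^*}+1/N$. Thus $R_0\le R^*+3/N$, and we may use $\sigma+1/N$ in place of $\sigma$. This changes $\Gamma(N)$ by at most a constant factor, so part (a) gives the first assertion.

If $\mathcal P$ is well specified, then $\mathcal E_P(f)=\|f-f^\circ\|^2$ and $\min_j\|f_j-f^\circ\|^2\le N^{-2}$. Part (b) gives the second assertion. ∎

### 4. Extensions to data re-uploading QML models

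A circuit that loads the unknown state $L$ times is a model of the form above, with input $\rho^{\otimes L}$ together with fixed ancillas. For $k\ge2L$, Theorem 1 applies with $k$ replaced by $\lfloor k/L\rfloor$.

For a classical input $\mathbf x$, the number $(f(\mathbf x)-y)^2$ is known to the strategy. It serves as a loss observable with $\alpha=\beta=0$. Lemma 2 holds uniformly in $\mathbf x$, because the encoding gates act as fixed gates. The same proof then gives a mixture with expected prediction error $O(T\log(2NT)/N)$, for any number of uploads and without well-specification.

### 5. Extensions to other loss functions: proof of Theorem 4

*Upper bound.* Fix $\Delta>\Delta_k(t)$. For each $y$, choose $\phi_y$ and $b_y$ for which the expression defining $\Delta_k(t)$ is at most $\Delta$. Put
$$L_j(y)=\sum_{x\in\{\pm1\}^k}\phi_y(x)\bigotimes_{i=1}^k\frac{I+x_iO_j}2 .$$
Its mean in $\rho^{\otimes k}$ is $B_{f_j(\rho)}[\phi_y]$. Hence $m_j-\mathbb Eb_y$ is within $\Delta$ of the average loss of $f_j$.

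For fixed $j$, the tensor products in this sum commute and form a measurement. Jensen's inequality therefore gives $s_j\le(\Delta/t)^2$. With $\lambda=t^2/\Delta$, Proposition 2 yields $\mathbb Em_J\le\min_jm_j+2\Delta$. The prediction error is at most $4\Delta$. Let $\Delta$ decrease to $\Delta_k(t)$; a limiting strategy exists because the set of measurements is compact.

*Lower bound.* We use the duality method of [23]. Put $T=\lfloor\log_2M\rfloor$ and $t_0=\sqrt{T/(8N)}$. Then $t_0\ge t/4$, and so $\Delta_k(t_0)\ge\Delta_k(t)/4$. Fix a label $y$ attaining the maximum in $\Delta_k(t_0)$.

For probability measures $\mu,\mu',\nu$ on $[-1,1]$, write $B_\mu=\int B_u\,d\mu(u)$ and
$$F(\phi;\mu,\mu',\nu)=\frac12\int\big(\ell(u,y)-B_u[\phi]\big)\,d(\mu-\mu')+t_0\,B_\nu[\phi^2]^{1/2}.$$
The uniform distance from a function to the constants is half its oscillation. Thus $\Delta_k(t_0)=\inf_\phi\max_{\mu,\mu',\nu}F$.

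The function $F$ is continuous and convex in $\phi$. It is continuous and concave on the weakly compact convex set of triples. Under these conditions, Sion's theorem [25] allows the infimum and the maximum to be exchanged. So some triple satisfies $F\ge\Delta_k(t_0)$ for all $\phi$.

For this triple, set $\mu_1=(\mu+\nu)/2$ and $\mu_0=(\mu'+\nu)/2$. Taking $\phi=0$ gives
$$\int\ell(u,y)\,d(\mu_1-\mu_0)\ge\Delta_k(t_0).$$
Replacing $\phi$ by large positive and negative multiples gives
$$\big|(B_{\mu_1}-B_{\mu_0})[\phi]\big|\le t_0B_\nu[\phi^2]^{1/2}\le\sqrt2\,t_0\,B_{\mu_i}[\phi^2]^{1/2},\qquad i=0,1 .$$
The two laws therefore have the same support. Taking $\phi$ to be their likelihood ratio minus one shows that both $\chi^2$ divergences between them are at most $2t_0^2$.

Now use the model of Appendix D with each $U_a\in\{I,\mathrm{SWAP}\}$, and the constant label $y$. At address $a$, draw $(u_1,u_2)$ from $\mu_0\times\mu_1$ if $v_a=1$, and from $\mu_1\times\mu_0$ otherwise. The wrong gate at $a$ costs at least $\Delta_k(t_0)$, and
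$$\sum_a\mathrm{KL}(Q_v\|Q_{v^a})\le4Nt_0^2=T/2 .$$
Lemma 3 gives error at least $\Delta_k(t_0)/4\ge\Delta_k(t)/16$. ∎

## Appendix D: Proof of Theorem 2

### 1. The model

Take an address register with basis states $|1\rangle,\dots,|T\rangle$, and $T$ pairs of qubits. The circuit applies one trainable gate $U_a\in U(4)$ to pair $a$. The observable is
$$O=\sum_a|a\rangle\langle a|\otimes Z_a,$$
where $Z_a$ acts on the first qubit of pair $a$.

The input $(a,\tau)$ has address $a$, state $\tau$ on pair $a$, and $|00\rangle$ on the other pairs. On this input,
$$f_\theta(a,\tau)=\operatorname{Tr}[\tau\,U_a^\dagger(Z\otimes I)U_a].$$
The address is always uniformly distributed. We use the states
$$\tau=\frac{I+u_1Z}2\otimes\frac{I+u_2Z}2 ,$$
on which the gates $I$, $X\otimes I$ and $\mathrm{SWAP}$ give the outputs $u_1$, $-u_1$ and $u_2$. These gates define the $3^T$ commuting observables of the theorem.

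The inputs are diagonal. Any strategy can therefore be simulated from the addresses, the labels, and two independent signs with means $u_1,u_2$ for each copy. We let $Q_v$ be the law of these classical data.

In each construction below, the prediction error is the mean squared distance to the target. It splits over the addresses as Lemma 3 requires. Adding Gaussian noise to noiseless labels leaves this error unchanged and cannot increase total variation. So a lower bound for noiseless labels also holds for Gaussian denoise problems.

### 2. The three terms

*(i) Rare inputs.* Let $u_2=0$. Let $u_1=1$ with probability $p=T/(2N)$, and $u_1=0$ otherwise. The label is $y=v_au_1$.

Since $(f-1)^2+(f+1)^2\ge2$, we can take $\gamma=2p$. The data depend on $v_a$ only if some example has address $a$ and $u_1=1$. This has probability at most $Np/T=1/2$. Lemma 3 gives error at least $T/(4N)$, whatever the number of copies.

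*(ii) Weak correlation.* We may assume $\sigma\ge\sqrt{T/(kN)}$, since otherwise the second term of $\mathcal R(T)$ is at most the first. Put
$$\delta^2=\frac\sigma{10}\sqrt{\frac T{kN}},$$
so that $\delta\le\min\{\sigma,1/2\}$. For each example draw a uniform sign $s$, and set
$$u_1=s\delta,\qquad u_2=0,\qquad y=v_as\delta+\sigma\xi .$$
Here $\gamma=2\delta^2$. The law of $(a,y)$ does not depend on $v$. Given $(a,y)$, the sign $s$ has mean $v_aw(y)$, where $w(y)=\tanh(\delta y/\sigma^2)$. Moreover,
$$\mathbb Ew(y)^2\le\frac{\delta^2(\delta^2+\sigma^2)}{\sigma^4}\le\frac{2\delta^2}{\sigma^2}.$$

Reveal all addresses and labels, and then reveal the copies one at a time. Consider the next copy of some example. Let $m\in(-1,1)$ be the posterior mean of its sign $s$, computed from a uniform prior and the earlier copies of that example. By Bayes' rule, the actual posterior mean is
$$m'=\frac{m+v_aw}{1+v_awm},\qquad\text{so that}\qquad|m'-m|=\frac{|w|(1-m^2)}{1+v_awm}\le2|w| .$$
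The first qubit of the next copy gives a sign of mean $\delta m'$, and the second gives a uniform sign. Reversing $v_a$ changes this mean by at most $4\delta|w|$. The conditional KL divergence is thus at most $16\delta^2w^2/(1-\delta^2)\le22\,\delta^2w^2$.

Let $k_i$ be the number of copies of example $i$ that are revealed. The chain rule gives
$$\sum_a\mathrm{KL}(Q_v\|Q_{v^a})\le22\,\delta^2\,\mathbb E_v\sum_{i=1}^Nk_i\,w(y_i)^2.\tag{D1}$$
This also holds when copies are requested adaptively, because the rule for making requests does not depend on $v$.

For $k_i=k$, the right side of (D1) is at most $44\,kN\delta^4/\sigma^2\le T/2$. Lemma 3 gives error at least
$$\frac{\delta^2}2=\frac\sigma{20}\sqrt{\frac T{kN}} .$$

*(iii) Small fluctuations.* Let $0<\delta\le1/2$. Draw $y$ uniformly from $\{0,\delta\}$, and draw an independent uniform sign $s$. Set
$$(u_1,u_2)=\begin{cases}(y,\ y+s\delta)&\text{if }v_a=1,\\(y+s\delta,\ y)&\text{if }v_a=-1.\end{cases}$$
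The label is noiseless, with target $u_1$ in the first case and $u_2$ in the second.

Under either value of $v_a$, each of the points $(0,\delta)$ and $(\delta,0)$ has probability $1/4$. At both points the two targets differ by $\delta$, so the two squared errors sum to at least $\delta^2/2$. Hence we can take $\gamma=\delta^2/4$.

Given $y$, one qubit produces data with law $B_y$, and the other produces data with law $\bar B_y=(B_{y+\delta}+B_{y-\delta})/2$. Put $x=\delta^2/(1-y^2)\le4\delta^2/3$. For signs $s,s'$, independence of the copies gives
$$\sum_{\{\pm1\}^k}\frac{B_{y+s\delta}\,B_{y+s'\delta}}{B_y}=(1+ss'x)^k .$$
Therefore
$$\chi^2(\bar B_y\|B_y)=\frac{(1+x)^k+(1-x)^k}2-1.\tag{D2}$$
When $kx\le1$, this is at most $\cosh(kx)-1\le(kx)^2$.

Let $Q^0$ be the law obtained from $Q_v$ by setting $u_1=u_2=y$ at address $a$. Both $Q_v$ and $Q_{v^a}$ have KL divergence at most $(N/T)(4k\delta^2/3)^2$ from $Q^0$. Choose
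$$\delta^2=\frac1{4k}\sqrt{\frac TN},$$
which ensures $\delta\le1/2$ and $kx\le1$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(Q_v,Q_{v^a})\le\sqrt2/3<1/2$. By Lemma 3, the error is at least $\frac1{64k}\sqrt{T/N}$.

The largest of the three bounds is at least $c\,\mathcal R(T)$. For $k=1$, the expression (D2) vanishes for every $\delta$, so all the laws $Q_v$ coincide. Taking $\delta=1/2$ gives error at least $\gamma/2=1/32$.

*Pure inputs.* Replace each qubit state $(I+uZ)/2$ by
$$\sqrt{\tfrac{1+u}2}\,|0\rangle+e^{i\varphi}\sqrt{\tfrac{1-u}2}\,|1\rangle,$$
with an independent uniform phase for each qubit of each example. The targets are unchanged, and the bounds on $\gamma$ hold at each value of the phases.

After averaging over $\varphi$, the $k$ copies form a mixture of symmetric states of fixed Hamming weight, with binomial probabilities. This mixture can be prepared from a sample of $B_u$. The reduction to classical data therefore still applies. ∎

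### 3. Proof of Corollary 1

Let $O_+\ne O_-$ belong to the model and act on $\mathbb C^d$. Put $K=O_+-O_-$. The two observables are unitarily equivalent, so
$$\operatorname{Tr}K=0,\qquad\operatorname{Tr}[O_\pm K]=\pm\tfrac12\operatorname{Tr}K^2 .$$
For $u\in[-1,1]$, the state $\rho_u=(I+uK/\|K\|)/d$ gives the outputs
$$\operatorname{Tr}[O_\pm\rho_u]=\frac{\operatorname{Tr}O}d\pm\kappa u,\qquad\kappa=\frac{\operatorname{Tr}K^2}{2d\|K\|}>0 .$$
A copy of $\rho_u$ can be prepared from a random sign of mean $u$.

Take the inputs $\rho_{s\delta}$ with $s$ uniform. After shifting the labels and dividing them by $\kappa$, we obtain construction (ii) with $T=1$ and noise $\sigma/\kappa$. Its requirement $\delta\le\min\{\sigma/\kappa,1/2\}$ holds for large $kN$. Multiplying its lower bound by $\kappa^2$ proves the claim. ∎

### 4. Proof of Proposition 1

Let $\tau=(I+P)/4$, with $P$ uniform among the 15 nonidentity two-qubit Pauli operators. These inputs can be purified with two idle qubits. Put $\delta=\frac12\sqrt{T/N}$. If $P=Z\otimes I$, let $y$ be a random sign of mean $v_a\delta$. Otherwise let $y=0$.

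At address $a$, the 15 outputs of any circuit are the Pauli coefficients $o_P$ of $U_a^\dagger(Z\otimes I)U_a$. They satisfy $\sum_Po_P^2=1$. The average loss at this address is therefore $(2-2v_a\delta\,o_{Z\otimes I})/15$, and
$$\epsilon_a=\frac{2\delta}{15}\,(1-v_a\,o_{Z\otimes I}).$$
For proper strategies we can thus take $\gamma=4\delta/15$. Even when the inputs are known exactly,
$$\sum_a\mathrm{KL}(Q_v\|Q_{v^a})\le\frac N{15}\cdot\frac{4\delta^2}{1-\delta^2}\le\frac T2 .$$
Lemma 3 gives error at least $\delta/15=\frac1{30}\sqrt{T/N}$. ∎

## Appendix E: Proof of Theorem 3

### 1. A loss estimator with a random number of copies

**Lemma 5.** *For integers $b\ge2$ and $q\ge1$, there is a loss estimator of type $(Cq^2/b,\ C2^{-q})$ whose expected sample size is at most $(q+1)b$.*

*Proof.* Put $b_i=2^ib$ for $0\le i\le q$, and $\Lambda=16q$. Let $r_i$ be the mean of the first $b_i$ outcomes, minus $y$. Define
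$$S_i=r_i^2\,\mathbf 1\{r_i^2>\Lambda/b_i\}\qquad(0\le i<q),$$
and let $S_q$ be the estimator (C1) on $b_q$ outcomes.

Choose $\iota=i$ with probability $2^{-i}$ for $1\le i\le q$, and $\iota=0$ with the remaining probability $2^{-q}$. Set
$$X=\begin{cases}S_0&\text{if }\iota=0,\\S_0+2^\iota(S_\iota-S_{\iota-1})&\text{if }\iota\ge1.\end{cases}$$
This uses $b_\iota$ outcomes, and $\mathbb Eb_\iota\le(q+1)b$. The mean telescopes, so $\mathbb EX=\mathbb ES_q=r^2$. With $e_i=\mathbb E(S_i-r^2)^2$,
$$\operatorname{Var}X\le2e_0+4\sum_{i=1}^q2^i(e_i+e_{i-1})\le12\sum_{i=0}^q2^ie_i.\tag{E1}$$

Fix $i<q$ and put $\zeta=r_i-r$. Hoeffding's inequality gives $\Pr(|\zeta|>t)\le2e^{-b_it^2/2}$. Hence $\mathbb E\zeta^{2p}\le Cb_i^{-p}$ for $p=1,2,4$. We distinguish two cases.

Suppose that $r^2\ge\Lambda/(4b_i)$. Since $|S_i-r^2|\le2|r||\zeta|+\zeta^2+\Lambda/b_i$, we have
$$e_i\le C\Big(\frac{r^2}{b_i}+\frac{\Lambda^2}{b_i^2}\Big)\le\frac{C\Lambda r^2}{b_i}.$$

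Suppose instead that $r^2<\Lambda/(4b_i)$. Then $S_i\ne0$ forces $|\zeta|>\frac12\sqrt{\Lambda/b_i}>|r|$, and so $S_i\le4\zeta^2$. This event has probability at most $2e^{-2q}$. By the Cauchy–Schwarz inequality,
$$e_i\le r^4+\mathbb ES_i^2\le\frac{\Lambda r^2}{4b_i}+\frac{Ce^{-q}}{b_i^2}.$$

For the last level, (C1) gives $e_q\le4r^2/b_q+4/b_q^2$. Substituting these bounds into (E1) yields $\operatorname{Var}X\le Cq^2r^2/b+C2^{-q}$. ∎

### 2. The upper and lower bounds

For the upper bound, take $q=\lceil\log_2N\rceil$ and $b=2\lceil k\rceil$, and use only $N'=\lfloor N/(4(q+1))\rfloor$ examples. If $N'=0$, then $N$ is bounded and the claim is trivial. Otherwise $N'\ge cN/q$, and the expected number of copies is at most $N'(q+1)b\le kN$.

Apply Proposition 3(a) with the estimator of Lemma 5, passing to a net as in Appendix C when the model is a circuit. Since $\alpha\le Cq^2/k$ and $\beta\le C/N$, the expected error is at most
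$$C\left(\frac{q^3D}N+q^{3/2}\sigma\sqrt{\frac D{kN}}+\frac{\sqrt{qD}}N\right).$$
This implies the stated upper bound.

For the lower bound, construction (i) gives $T/(4N)$ for any number of copies. In construction (ii), keep the same inputs and the same $\delta$, but use labels $y\in\{\pm\sigma\}$ with
$$\Pr(y\mid s,a)=\tfrac12\big(1+v_as\delta y/\sigma^2\big).$$
The conditional mean of $y$ is still $v_as\delta$, so the problem is well specified, with $R^*\le\sigma^2$. The label is uniform, and now $w(y)=\delta y/\sigma^2$.

Thus $w(y)^2=\delta^2/\sigma^2$ for both labels. By (D1), any flexible strategy with budget $kN$ has
$$\sum_a\mathrm{KL}(Q_v\|Q_{v^a})\le22\,kN\delta^4/\sigma^2\le T/2 .$$
Lemma 3 gives error at least $\frac\sigma{20}\sqrt{T/(kN)}$, which completes the proof. ∎
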